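# Online Learning with Feedback Graphs: Minimax Rates without Hidden Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Cesa-Bianchi, Dekel and Koren determined the minimax regret of a feedback graph on $K$ actions up to logarithmic factors, for horizons $T\ge K^3$. We determine, up to universal constants, the smallest regret that can be guaranteed with probability $1-\rho$, for every directed graph, every horizon, and every $\rho$ below a constant multiple of $1/K$. At long horizons the rate is $\sqrt{\lambda T\ln(1/\rho)}$ for strongly observable graphs, where $\lambda$ is a martingale analogue of the independence number. For weakly observable graphs it is $(\zeta\ln(1/\rho))^{1/3}T^{2/3}$, where $\zeta$ is a fractional packing number. The same parameters give the expected regret of every graph, at every horizon, within a factor $O(\sqrt{\ln K})$, and within a constant for large blow-ups of self-aware graphs.

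## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), a player repeatedly picks a vertex of a directed graph, suffers its loss, and sees the losses of its out-neighbors. The complete graph gives prediction with expert advice, and the graph with only self-loops gives the multi-armed bandit. Alon et al. (2015) proved that for $T\ge K^3$ the minimax expected regret is

- $\widetilde\Theta(\sqrt{\alpha T})$ for strongly observable graphs,
- $\widetilde\Theta(\delta^{1/3}T^{2/3})$ for weakly observable graphs, and
- $\Theta(T)$ for all other graphs,

where $\alpha$ is the independence number and $\delta$ is the weak domination number.

The hidden factors have received much attention. For strongly observable graphs, the ratio between the upper and lower bounds is $\ln(KT)$ in the original paper and $\ln^{3/2}K$ in Zimmert and Lattimore (2019). Eldowa et al. (2023) reduced it to $\sqrt{\ln(eK/\alpha)}$ for undirected graphs, and Chen et al. (2023) found the exact rate for disjoint unions of cliques. For weakly observable graphs, Chen et al. (2021) replaced $\delta$ by its fractional relaxation, which is tight for several families. Kocák and Carpentier (2023) treated all horizons, up to polylogarithmic factors, when every vertex has a self-loop.

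High-probability upper bounds were given by Neu (2015), Alon et al. (2017) and Luo et al. (2023). Gerchinovitz and Lattimore (2016) proved a tight high-probability lower bound for bandits. These results essentially settle the high-probability rate of undirected graphs with self-loops at long horizons. For general graphs they leave logarithmic gaps.

Our main result closes the high-probability gaps for all graphs and all horizons. The upper bound holds against adaptive environments and the lower bound uses oblivious ones. For expected regret, the result reduces the gap to $O(\sqrt{\ln K})$ on every graph and at every horizon, and to $O((\ln K)^{1/3})$ on weakly observable graphs at long horizons.

The characterization separates graphs that the independence number cannot distinguish. Every tournament with self-loops has $\alpha=1$. Nevertheless, its high-probability regret exceeds that of full feedback by a factor of order $\sqrt{\ln\beta}$, where $\beta$ is the size of its largest transitive subtournament.

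There are three limitations. We do not determine the expected regret of every graph up to a constant. Our player solves a finite but very large convex program, so it is not efficient. Finally, our parameter is variational in general, although we evaluate it explicitly for several broad classes.

Several of our tools are borrowed. We pass to a Bayesian problem by duality and play the posterior, as in Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Bubeck and Sellke (2020) apply this method to graphs. The link between martingale inequalities and deterministic strategies appears in Rakhlin and Sridharan (2017). We combine learning rates as in Koolen and van Erven (2015), and cancel the comparator's variance with a negative term as in Lee et al. (2020). Foster et al. (2022) give a general variational theory of adversarial regret, with logarithmic gaps. The new ingredient here is a martingale packing problem that yields both a player and a hard environment, with only constant losses.

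Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats blow-ups. The appendix evaluates the parameters.

## 2 Problem Setting and Main Results

Let $G$ be a known directed graph on $V=\{1,\dots,K\}$, with $K\ge2$. The environment fixes $\ell_1,\dots,\ell_T\in[0,1]^V$. On round $t$ the player draws $I_t$ and observes $\ell_t(i)$ for each out-neighbor $i$ of $I_t$. The regret is
$$\mathrm{Reg}=\sum_t\ell_t(I_t)-\min_i\sum_t\ell_t(i).$$
We write $R(G,T)$ for the minimax value of $\mathbb E\,\mathrm{Reg}$. We write $R_\rho(G,T)$ for the infimum of all $r$ such that some player has $\mathbb P(\mathrm{Reg}>r)\le\rho$ on every loss sequence.

A vertex is *observable* if it has an in-neighbor. It is *strongly observable* if it has a self-loop or all other vertices are its in-neighbors, and *weakly observable* if it is observable but not strongly so. A graph is (strongly) observable if all its vertices are, and weakly observable if it is observable but not strongly so. It is *self-aware* if every vertex has a self-loop.

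Let $V_0$ be the set of strongly observable vertices with no self-loop. The neighborhoods $N^{\rm in}$ and $N^{\rm out}$ always refer to $G$ **with self-loops added on $V_0$**. For $y\in\mathbb R_+^V$, put
$$y(S)=\sum_{i\in S}y(i),\qquad |y|=y(V),\qquad y^-(i)=y(N^{\rm in}(i)),\qquad y^+(a)=y(N^{\rm out}(a)).$$
Note that $\langle x,y^+\rangle=\langle x^-,y\rangle$. Let $\beta$ be the largest size of a set that induces no directed cycle other than self-loops. The letters $c$ and $C$, and all asymptotic notation, refer to universal constants.

### 2.1 Main Results

A *process* is a martingale $y_1,\dots,y_n\in\mathbb R_+^V$, of any length, on a finite filtered probability space. Its *mass* is $\mathbb E|y_1|$. A vertex $i$ *survives* if $y_n(i)>0$. We write $\operatorname{avg}$ for the average over $t=1,\dots,n$.

**Definition (Sequential Independence).** For strongly observable $G$, let $\lambda=\lambda(G)$ be the supremum of the masses of processes in which every survivor $i$ satisfies $\operatorname{avg}\,1/y_t^-(i)\ge1$.

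The indicator of an independent set is such a process, so $\lambda\ge\alpha$. The definition asks only that the weight observing a survivor be at most one *in harmonic mean over time*.

**Definition (Independent Packing).** For weakly observable $G$, let $\zeta=\zeta(G)$ be the largest value of $|y|$ over vectors $y\ge0$ that satisfy $y^+\le1$ and are supported on an independent set of weakly observable vertices.

**Theorem 1.** *There is a universal $\rho_0>0$ such that the following holds. Let $\rho\le\rho_0/K$, $h=\ln(1/\rho)$ and $T\ge K^3h$. Then*

1. *$R_\rho(G,T)=\Theta(\sqrt{\lambda hT})$ if $G$ is strongly observable;*
2. *$R_\rho(G,T)=\Theta((\zeta h)^{1/3}T^{2/3})$ if $G$ is weakly observable;*
3. *$R_\rho(G,T)=\Theta(T)$ if $G$ is not observable.*

*For $T\ge K^3\ln(4K)$, the expected regret $R(G,T)$ lies, up to constants, between the values of these expressions at $h=1$ and at $h=\ln(4K)$.*

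The next theorem evaluates $\lambda$ in many cases.

**Theorem 2.** *Let $G$ be strongly observable. Then $\alpha\le\lambda\le\min\{\beta,\ C\alpha\ln(2\beta/\alpha)\}$. If $A_1,\dots,A_k$ are disjoint acyclic sets with no edges between them, then $\lambda\ge c\sum_j\ln(1+|A_j|)$.*

Thus $\lambda=\alpha$ for undirected graphs, and $\lambda=\Theta(\ln(2\beta))$ when $\alpha=1$. Among tournaments, $\lambda$ ranges from order $\ln\ln K$ for a random one to order $\ln K$ for a transitive one.

### 2.2 Arbitrary Horizons

At shorter horizons it can be worthwhile to play bad actions for the sake of their feedback. One additional constraint accounts for this.

**Definition (Packing Process).** Let $0<\epsilon\le1$. An *$\epsilon$-packing process* is a process together with adapted vectors $g_t\in[0,1/\epsilon]^V$ such that:

- **(P1)** every survivor $i$ has $\operatorname{avg}g_t(i)\ge1$ and $\operatorname{avg}g_t(i)^2y_t^-(i)\le1$;
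- **(P2)** the vectors $w_t(i)=y_t(i)g_t(i)^2$ satisfy $w_t^+(a)\le1/\epsilon$ for all $t$ and $a$.

Let $\lambda_\epsilon$ be the supremum of their masses, and define
$$Q(T,h)=\sup_{0<\epsilon\le1}\min\{\epsilon T,\ \lambda_\epsilon h/\epsilon\}.$$

For observable graphs $1\le\lambda_\epsilon\le K/\epsilon$, and $\lambda_\epsilon$ is nonincreasing in $\epsilon$. Replacing $\epsilon$ by $\epsilon/\sqrt a$ therefore shows that
$$Q(T,ah)\le\sqrt a\,Q(T,h)\qquad(a\ge1).\tag{1}$$

**Theorem 3.** *For every observable $G$, every $T\ge1$ and every $\rho\le\rho_0$,*
$$c\,Q(T,\ln(1/\rho))\le R_\rho(G,T)\le C\,Q(T,\ln(4K/\rho)),$$
$$c\,Q(T,1)\le R(G,T)\le C\,Q(T,\ln(4K)).$$

By (1), the first pair of bounds matches up to a constant when $\rho\le\rho_0/K$. The second pair always matches up to $O(\sqrt{\ln K})$.

**Lemma 4.**

1. *If $G$ is strongly observable, then $\lambda_\epsilon\le\lambda$ for all $\epsilon$, and $\lambda_\epsilon\ge\lambda/4$ for $\epsilon\le1/(32K)$.*
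2. *If $G$ is weakly observable, then $\zeta/\epsilon\le\lambda_\epsilon\le C(\zeta/\epsilon+K)$.*
3. *If $G$ is observable and undirected, then $\lambda_\epsilon$ is within a factor $256$ of*
$$\max\{|y|:\ y\ge0,\ \ y^-\le1\text{ on the support of }y,\ \ y^+\le1/\epsilon\}.$$

By the third part, no martingales are needed for undirected graphs at any horizon. Theorem 2 and Lemma 4 are proved in the appendix.

*Proof of Theorem 1.* For the first case, Lemma 4 gives $Q\le\sqrt{\lambda hT}$. Since $\lambda\le K$, the choice $\epsilon=\sqrt{\lambda h/T}/32$ is at most $1/(32K)$ and gives a matching lower bound.

For the second case, $\epsilon=(\zeta h/T)^{1/3}$ gives the lower bound. Lemma 4 also gives $Q\le C(\zeta hT^2)^{1/3}+C\sqrt{KhT}$, and the first term dominates when $T\ge K^3h$. Both cases now follow from Theorem 3 and (1).

For the third case we follow Alon et al. (2015). Give an unobservable vertex constant loss $0$ or constant loss $1$, and give all other vertices loss $1/2$. The player acts identically in the two environments, and the two regrets sum to $T/2$. ∎

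## 3 The Player's Strategy

The upper bounds in Theorem 3 come from the following statement.

**Theorem 5.** *Let $h\ge\ln(4K)$ and $0<\epsilon\le1$ satisfy $\lambda_\epsilon h\le\epsilon^2T$. There is a player such that, for all $s\ge1$,*
$$\mathbb P(\mathrm{Reg}>Cs^4\epsilon T)\le4Ke^{-sh}.$$
*This holds even if $\ell_t$ depends on the player's earlier actions.*

To deduce the upper bounds, take $\epsilon=2Q(T,h)/T$. If this exceeds one, the trivial bound $T$ suffices. Otherwise $\epsilon T>Q$, so $\lambda_\epsilon h/\epsilon\le Q\le\epsilon T$ and Theorem 5 applies. For $R_\rho$, use $h=\ln(4K/\rho)$ and $s=1$. For $R$, use $h=\ln(4K)$ and integrate the tail.

Throughout this section, let
$$M=\epsilon^2T/h\ge\lambda_\epsilon\ge1,\qquad \eta=\epsilon/M,\qquad \eta_j=2^{-j}\eta/200\quad(j\ge0).$$
Then $h/\eta=\eta MT=\epsilon T\ge1$.

### 3.1 Exploration Along a Posterior

We first put a floor under all observation probabilities.

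**Lemma 6.** *There is $u^0\ge0$ with $(u^0)^-\ge1$ and $|u^0|\le4M$.*

*Proof.* By linear programming duality, the least possible $|u^0|$ equals $|y|$ for some $y\ge0$ with $y^+\le1$. We have $\langle y,y^-\rangle=\langle y^+,y\rangle\le|y|$, so the vertices with $y^->2$ carry at most half of the weight. Delete them and halve the remaining weights. With $g=1$, the result is a constant $1$-packing process of mass at least $|y|/4$. Hence $|y|\le4\lambda_1\le4M$. ∎

The next lemma is the main step. It shows that a posterior, helped by a little exploration, observes the vertex it is predicting sufficiently often. If it did not, we could extract a packing process of excessive mass.

**Lemma 7.** *Let $I$ be a random vertex on a finite space with filtration $\mathcal F_1,\dots,\mathcal F_T$, and let $p_t(i)=\mathbb P(I=i\mid\mathcal F_t)$. There are adapted $u_t\ge0$ with $|u_t|\le1$ such that, writing*
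$$o_t=p_t^-+u_t^-+\eta,\qquad b_t(i)=\frac1{MT}\sum_{r<t}\frac1{o_r(i)},\qquad b=b_{T+1}(I),$$
*we have $\mathbb P(b\ge x)\le2/x$ for all $x\ge1$, and $\mathbb E\sum_t|u_t|\le C\epsilon T$.*

*Proof.* Let $u_t$ minimize, over all $u\ge0$, the function
$$\frac M\epsilon|u|+\sum_i\frac{p_t(i)}{(1+b_t(i))\,(p_t^-(i)+u^-(i)+\eta)}.$$
The optimality conditions say that, for every $a$,
$$\sum_{i\in N^{\rm out}(a)}\frac{p_t(i)}{(1+b_t(i))\,o_t(i)^2}\le\frac M\epsilon,\tag{2}$$
with equality when $u_t(a)>0$. Multiply by $u_t(a)$, sum over $a$, and use $u_t^-\le o_t$ to get
$$|u_t|\le\frac\epsilon M\sum_i\frac{p_t(i)}{(1+b_t(i))\,o_t(i)}\le1.\tag{3}$$

For an adapted sequence $f_1,\dots,f_n\ge0$, define its *truncation* by $g_t=\min\{f_t,\ n-\sum_{r<t}g_r\}$. It is adapted and satisfies $\operatorname{avg}g_t=\min\{1,\operatorname{avg}f_t\}$.

Fix $x\ge1$. Let $g_t(i)$ be the truncation of $1/(xMo_t(i))$, with $n=T$, and put
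$$y_t(i)=\frac{xM}2\,\mathbb P(I=i,\ b\ge x\mid\mathcal F_t)\le\frac{xM}2\,p_t(i).$$
We check that this is an $\epsilon$-packing process. First, $g_t\le1/(M\eta)=1/\epsilon$.

Since $b_{T+1}(i)$ is $\mathcal F_T$-measurable, every survivor has $b_{T+1}(i)\ge x$, and hence $\operatorname{avg}g_t(i)=1$. Also $g_t(i)y_t^-(i)\le1/2$. This proves (P1).

If $g_t(i)>0$ then $b_t(i)<x$, so $1+b_t(i)\le2x$. By (2),
$$w_t^+(a)\le\frac1{2xM}\sum_{i\in N^{\rm out}(a):\,g_t(i)>0}\frac{p_t(i)}{o_t(i)^2}\le\frac1\epsilon,$$
which is (P2). The mass $\frac{xM}2\mathbb P(b\ge x)$ is therefore at most $\lambda_\epsilon\le M$, and the tail bound follows.

Finally, the increments of $b_t(i)$ are at most $1/(\epsilon T)\le1$. So (3) gives
$$\mathbb E\sum_t|u_t|\le\epsilon T\,\mathbb E\sum_t\frac{b_{t+1}(I)-b_t(I)}{1+b_t(I)}\le2\epsilon T\,\mathbb E\ln(1+b)\le C\epsilon T.\qquad∎$$

Lemma 7 also has a static consequence. Given a distribution $x$, apply it with $I\sim x$ and the trivial filtration, and let $u'(x)$ be the average of the vectors $u_t$. Convexity of the reciprocal gives
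$$|u'(x)|\le\min\{1,C\epsilon\},\qquad \sum_i\frac{x(i)}{\sqrt{x^-(i)+u'(x)^-(i)+\eta}}\le\sqrt M\,\mathbb E\sqrt b\le C\sqrt M.\tag{4}$$

### 3.2 A Second-order Bound with a Negative Term

Let $Z$ be the finite set of vectors whose coordinates are multiples of $1/T$ in $[-54/\eta,54/\eta]$. Consider a full-information game in which the player chooses a distribution $x_t$ and a vector $u_t\ge0$ with $|u_t|\le1$, and then sees $z_t\in Z$. Define
$$o_t(i)=x_t^-(i)+u_t^-(i)+\eta,\qquad d_t(i)=\eta+\min_{k\ne i}(1-x_t(k)),$$
$$v(i)=\frac1{MT}\sum_t\Big(\frac1{o_t(i)}+\frac1{d_t(i)}\Big),\qquad \hat v(i)=\frac1{MT}\sum_tz_t(i)^2,\qquad \phi(v)=(1+v)^{2/3}.$$
The term $d_t$ is needed only to handle $V_0$. We write $e_i$ for the unit vector at $i$.

**Lemma 8.** *There is a universal $C_1$ with the following property. For every $A\ge1$, some deterministic strategy guarantees, for all sequences and all $i$,*
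$$\sum_t\langle x_t-e_i,z_t\rangle+\sum_t|u_t|\le\epsilon T\big(C_1\phi(\hat v(i))-A\phi(v(i))+CA\big).\tag{5}$$

*Proof.* The strategies form a compact convex subset of a finite-dimensional space. The quantity $\phi(v(i))$ is the $\ell_{3/2}$-norm of the vector with entries $1$, $(MTo_t(i))^{-2/3}$ and $(MTd_t(i))^{-2/3}$. These entries are nonnegative convex functions of the strategy. Hence the left side of (5) minus the right side is continuous and convex in the strategy. By the minimax theorem, it suffices to satisfy (5) in expectation for an arbitrary known distribution of $(z_1,\dots,z_T,I)$.

Let $\mathcal F_t=\sigma(z_1,\dots,z_{t-1})$. Play $x_t=p_t$, with $u_t$ from Lemma 7.

We first bound $\mathbb E\phi(v(I))$. For $x>1$, let $E_k$ be the event that $p_t(k)\ge1-1/x$ for some $t$. Optional stopping gives
$$\mathbb P(E_k,\ I\ne k)\le\mathbb P(E_k)/x,\qquad \mathbb P(E_k)(1-1/x)\le\mathbb P(I=k).$$
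Summing over $k$, we obtain $\mathbb P(\max_t1/d_t(I)\ge x)\le1/(x-1)$. Since $v(I)\le b+\max_t1/d_t(I)$, Lemma 7 shows that $\mathbb E\phi(v(I))\le C$. The same lemma bounds $\mathbb E\sum_t|u_t|$.

It remains to bound the first sum in (5). Define the integer $J$ by $4^J\le1+\hat v(I)<4^{J+1}$, and let $q_t(i,j)=\mathbb P(I=i,J=j\mid\mathcal F_t)$ for $t\le T+1$. Then
$$\mathbb E\sum_t\langle p_t-e_I,z_t\rangle=\mathbb E\sum_{t,i,j}\big(q_t(i,j)-q_{t+1}(i,j)\big)z_t(i).$$
For $|a|\le1/2$, Fenchel's inequality and $\ln(1-a)\ge-a-a^2$ give
$$q'\ln(q'/q)-q'+q\ \ge\ q'\ln(1-a)+qa\ \ge\ (q-q')a-q'a^2.$$
Apply this with $q=q_t(i,j)$, $q'=q_{t+1}(i,j)$ and $a=\eta_jz_t(i)$. In expectation, the left side telescopes over $t$ to at most
$$q_1\ln(1/q_1)\le q_1(h+j)+e^{-h-j}.$$
Divide by $\eta_j$ and sum over $i$ and $j$ to obtain
$$\mathbb E\sum_t\langle p_t-e_I,z_t\rangle\le\mathbb E\Big[\frac{h+J}{\eta_J}+\eta_JMT\hat v(I)\Big]+\frac C\eta\le C\epsilon T\,\mathbb E\big[(1+J)2^J\big].$$
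Since $(1+J)2^J\le C2^{4J/3}\le C\phi(\hat v(I))$, the lemma follows. ∎

### 3.3 Proof of Theorem 5

The player runs the strategy of Lemma 8, with a universal $A$ chosen below. Round $t$ proceeds as follows.

1. Obtain $(x_t,u_t)$ and set $\bar u_t=u_t+u'(x_t)+\eta(u^0+e_1+e_2)$.
2. Draw $I_t$ from $\pi_t=(x_t+\bar u_t)/(1+|\bar u_t|)$.
3. Let $P_t(i)$ be the probability of observing $i$ in the original graph. Set $\hat\ell_t(i)=\ell_t(i)/P_t(i)$ if $i$ is observed, and $\hat\ell_t(i)=0$ otherwise.
4. If some $k\in V_0$ has $x_t(k)>1/2$, call it *heavy* and set $\tilde z_t(i)=\hat\ell_t(i)-\hat\ell_t(k)$. Otherwise set $\tilde z_t=\hat\ell_t$.
5. Round $\tilde z_t$ toward zero to obtain $z_t\in Z$, and feed $z_t$ to the strategy.

A heavy loopless vertex also receives separate treatment in Zimmert and Lattimore (2019).

**Moments.** We have $|\bar u_t|\le8$ and $|\bar u_t|\le|u_t|+C\epsilon$. Consequently,
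$$P_t(i)\ge\tfrac19\big(o_t(i)+u'(x_t)^-(i)\big)\quad(i\notin V_0),\qquad P_t(i)\ge\tfrac19\big(1-x_t(i)+\eta\big)\quad(i\in V_0).$$
Every non-heavy $i$ therefore satisfies
$$54P_t(i)\ge\max\{o_t(i),\ x_t^-(i)+u'(x_t)^-(i)+\eta\}.$$
A heavy $k$ satisfies $9P_t(k)\ge d_t(i)$ for all $i\ne k$, and also $(1-x_t(k))\hat\ell_t(k)\le9$. It follows that $|\tilde z_t(i)|\le54/\eta$ and
$$\mathbb E_t\tilde z_t(i)^2\le C\Big(\frac1{o_t(i)}+\frac1{d_t(i)}\Big),\qquad \mathbb E_t\langle x_t,\tilde z_t\rangle^2\le CM.\tag{6}$$
For the second bound, write
$$\langle x_t,\tilde z_t\rangle=\sum_{i\text{ not heavy}}x_t(i)\hat\ell_t(i)-(1-x_t(k))\hat\ell_t(k),$$
omitting the last term if no vertex is heavy. Then apply Minkowski's inequality and (4). We also have $\mathbb E_t\langle x_t-e_i,\tilde z_t\rangle=\langle x_t-e_i,\ell_t\rangle$.

**Concentration.** We use a standard form of Freedman's inequality. If $X_t$ are martingale differences with $\theta|X_t|\le1$, then $\sum_tX_t\le r/\theta+\theta\sum_t\mathbb E_tX_t^2$, except with probability $e^{-r}$. We apply it in three ways.

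First, take $\theta=\eta_j$ and $r=sh+j$, with a union bound over all $i$ and $j$. For each $i$, use the index $j$ with $4^j\le1+v(i)<4^{j+1}$. Since $s2^j\le s^4+2^{4j/3}$, we get
$$\sum_t\big(\tilde z_t(i)-\mathbb E_t\tilde z_t(i)\big)\le C\epsilon T(s+j)2^j\le C\epsilon T\big(\phi(v(i))+s^4\big).$$

Second, apply it to the centered squares $\tilde z_t(i)^2$, with $\theta=(\eta/54)^2$ and $r=sh$. Since $h/\eta^2=MT$, we get $\hat v(i)\le C(v(i)+s)$.

Third, take $\theta=\eta_0$ and $r=sh$. By (6), both
$$\sum_t\big(\mathbb E_t\langle x_t,\tilde z_t\rangle-\langle x_t,\tilde z_t\rangle\big)\quad\text{and}\quad\sum_t\big(\ell_t(I_t)-\langle\pi_t,\ell_t\rangle\big)$$
are at most $Cs\epsilon T$.

The total failure probability is at most $(3K+2)e^{-sh}\le4Ke^{-sh}$.

**Conclusion.** We have $\langle\pi_t,\ell_t\rangle\le\langle x_t,\ell_t\rangle+|u_t|+C\epsilon$. Rounding changes $\sum_t\langle x_t-e_i,\tilde z_t\rangle$ by at most $2$. Combining these facts with (5), we obtain for every $i$
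$$\sum_t\big(\ell_t(I_t)-\ell_t(i)\big)\le\epsilon T\big((C_2-A)\phi(v(i))+C_2s^4+CA\big),$$
where $C_2$ does not depend on $A$. Taking $A=C_2$ proves the theorem. ∎

## 4 Lower Bounds

Adding self-loops only helps the player, so in this section we assume that those on $V_0$ are present.

**Theorem 9.** *There is a universal $c_1\in(0,1)$ such that the following holds whenever $0<\epsilon\le1$ and $\epsilon^2T\le c_1\lambda_\epsilon h$. If $h=\ln(1/\rho)$ with $\rho\le\rho_0$, then $R_\rho(G,T)\ge c\epsilon T$. If $h=1$, then $R(G,T)\ge c\epsilon T$.*

This completes the proof of Theorem 3. Given $\epsilon$, put $q=\min\{\epsilon T,\lambda_\epsilon h/\epsilon\}$. Since $q^2\le\lambda_\epsilon hT$, Theorem 9 applies to $\epsilon'=\sqrt{c_1}\,q/T\le\epsilon$.

As in Gerchinovitz and Lattimore (2016), we measure information under a null environment. Consider two environments with independent Bernoulli losses whose means lie in $[1/4,3/4]$. The null has law $\mathbb P_0$. The alternative has law $\mathbb P'$, and its means $\mu_t'$ differ from those of the null only at one action $i$, by $\pm\Delta_t$. Let
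$$\mathcal I_t=\sum_{r\le t}\Delta_r^2\,\mathbb I\{I_r\in N^{\rm in}(i)\}.$$

**Lemma 10.** *Fix a player, a stopping time $\tau$ of the action sequence, and an event $B$ determined by $I_1,\dots,I_\tau$. Suppose that $\mathbb P_0(B)\ge1/2$ and $\mathbb E_0\mathcal I_\tau\le h/48$. Suppose also that, for some action $j$ and some $r\ge6\sqrt{Th}$, the sum $D=\sum_t(\mu_t'(I_t)-\mu_t'(j))$ is at least $r$ on $B$ and at least $-r/10$ always.*

*If $h\ge3$, some loss sequence has $\mathbb P(\mathrm{Reg}\ge r/2)>e^{-h}$. If $h=1$, some loss sequence has $\mathbb E\,\mathrm{Reg}\ge r/10$.*

*Proof.* By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P'$, on histories stopped at $\tau$, is at most $6\,\mathbb E_0\mathcal I_\tau\le h/8$. By data processing, it is at least $\mathbb P_0(B)\ln(1/\mathbb P'(B))-\ln2$. Hence $\mathbb P'(B)\ge\frac14e^{-h/4}$.

Azuma's inequality gives $\mathbb P'(\mathrm{Reg}<D-\sqrt{8Th})\le e^{-h}$. For $h\ge3$ we have $\frac14e^{-h/4}>2e^{-h}$, so $\mathbb P'(\mathrm{Reg}\ge r/2)>e^{-h}$. For $h=1$ we have $\mathbb P'(B)\ge0.19$, so $\mathbb E'\mathrm{Reg}\ge\mathbb E'D\ge r/10$. In either case, averaging yields a fixed loss sequence. ∎

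*Proof of Theorem 9.* We first dispose of two easy cases.

**Small gaps.** Give action $1$ independent fair bits as losses, and give every other action the complementary bits. The player's total loss is $\mathrm{Bin}(T,1/2)$, while the best action loses at most $T/2$. The standard lower bound on binomial tails gives $R_\rho\ge c\min\{T,\sqrt{Th}\}$ for $\rho\le\rho_0$. The same environment gives $R\ge c\sqrt T$. We may therefore assume that
$$\epsilon T\ge120\sqrt{Th}.\tag{7}$$
We will apply Lemma 10 with $r=\epsilon T/20$.

**One weakly observable vertex.** Suppose that $\epsilon^3T\le h/2$ and that some vertex $i$ is weakly observable. Choose $j\ne i$ outside $N^{\rm in}(i)$. In the null, $i$ and $j$ have mean $1/2$ and all other actions have mean $3/4$. The two alternatives give $i$ mean $1/2\pm\epsilon/8$.

Let $\tau$ be the first round on which the number of plays outside $\{i,j\}$ reaches $\epsilon T$, or $T$ if there is none. Then $\mathcal I_\tau\le\epsilon^3T/32\le h/48$. Let $B$ be the event that this threshold is reached or that $i$ is played at least $T/2$ times.

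On $B$, the plus alternative has $D\ge\epsilon T/16$ against $j$. On the complement of $B$, the minus alternative has $D\ge\epsilon T/16$ against $i$. In both alternatives $D\ge0$ always. One of the two events has null probability at least $1/2$, so Lemma 10 applies.

**The general case.** Take an $\epsilon$-packing process of mass $m\ge\lambda_\epsilon/2\ge\epsilon^2T/(2c_1h)$. By (7), we have $m\ge1/(2c_1)$. If $G$ is weakly observable, the previous case lets us assume that $\epsilon m\ge1/(4c_1)$.

By repeating steps, assume that $T$ divides the length $n$. Split the steps into $T$ consecutive equal blocks, and choose one step from each block, uniformly and independently. From now on, $y_t,g_t,w_t$ refer to the step chosen in block $t$, and expectations include these choices. We keep $y_n$ for the terminal vector of the original process.

Fix $\gamma=1/2000$. For an outcome $\omega$ of the process, the null environment has means
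$$\tfrac12+a_t(k),\qquad\text{where}\quad a_t(k)=\gamma\epsilon\,w_t^+(k)\le\gamma.$$
Thus each action carries a price proportional to the information it provides. The alternative for $i$ lowers the mean of $i$ by $\Delta_t=\epsilon g_t(i)/4\le1/4$. Against $i$, we have
$$D=\sum_ta_t(I_t)-\sum_ta_t(i)+\sum_t\Delta_t\,\mathbb I\{I_t\ne i\}.\tag{8}$$
Let $\tau$ be the first round on which the total price paid by the player reaches $\epsilon T$, or $T$ if there is none. Then
$$\sum_{t\le\tau}w_t^+(I_t)\le2T/\gamma.\tag{9}$$

Draw $(\omega,i)$ with probability $\mathbb P(\omega)y_n(i)/m$, and write $\mathbb E^*$ for the resulting expectation. The chosen $i$ always survives. For adapted $f_t$, the martingale property gives
$$\mathbb E^*f_t(i)=\frac1m\,\mathbb E\sum_ky_t(k)f_t(k).\tag{10}$$
Under the null, the law of the history through round $t$ depends only on the process through that round. So (10) also applies to null expectations of functions of that history.

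We claim that, for small enough $c_1$, each of the following properties fails with probability at most $1/10$.

**(a)** $\sum_t\Delta_t\ge\epsilon T/8$. Given $(\omega,i)$, the terms $g_t(i)$ are independent and at most $1/\epsilon$. By (P1), their sum has mean at least $T$. Chebyshev's inequality bounds the failure probability by $4/(\epsilon T)$.

**(b)** $\sum_ta_t(i)\le\epsilon T/200$. This follows from Markov's inequality, since by (10) and (P1),
$$\mathbb E^*\sum_ta_t(i)=\frac{\gamma\epsilon}m\,\mathbb E\sum_t\langle y_t^-,w_t\rangle=\gamma\epsilon\,\mathbb E^*\sum_tg_t(i)^2y_t^-(i)\le\gamma\epsilon T.$$

**(c)** $\mathbb E_0\mathcal I_\tau\le h/48$. Again use Markov's inequality, since by (10) and (9),
$$\mathbb E^*\mathbb E_0\mathcal I_\tau=\frac{\epsilon^2}{16m}\,\mathbb E\,\mathbb E_0\sum_{t\le\tau}w_t^+(I_t)\le\frac{\epsilon^2T}{8\gamma m}\le\frac{c_1h}{4\gamma}.$$

**(d)** $\mathbb E_0S\le\epsilon T/32$, where $S=\sum_{t\le\tau}\Delta_t\mathbb I\{I_t=i\}$. By (10) and Cauchy–Schwarz,
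$$\mathbb E^*\mathbb E_0S=\frac\epsilon{4m}\,\mathbb E\,\mathbb E_0\sum_{t\le\tau}y_t(I_t)g_t(I_t)\le\frac\epsilon{4m}\sqrt{mT}\,\Big(\mathbb E\,\mathbb E_0\sum_{t\le\tau}w_t(I_t)\Big)^{1/2}.$$
If $G$ is strongly observable, then $w_t\le w_t^+$, and (9) bounds this by $\frac{\epsilon T}4\sqrt{2/(\gamma m)}$. Otherwise, (P2) and observability give $w_t\le1/\epsilon$, and the bound is $\frac{\epsilon T}4(\epsilon m)^{-1/2}$. Both bounds are at most $\epsilon T/320$ for small $c_1$.

Fix choices that satisfy (a)–(d), and let $B=\{S\le\epsilon T/16\}$. By (d), $\mathbb P_0(B)\ge1/2$. On $B$, either the player pays total price at least $\epsilon T$, or $\tau=T$ and, by (a), the last sum in (8) is at least $\epsilon T/16$. By (b), it follows that $D\ge\epsilon T/20$ on $B$, and that $D\ge-\epsilon T/200$ always. Lemma 10 completes the proof. ∎

## 5 Expected Regret of Blow-ups

Neither bound on $R(G,T)$ in Theorem 3 can be improved for all graphs: bandits attain the lower one and full feedback attains the upper one. We now show that the upper bound is attained once the vertices of any self-aware graph are replaced by large cliques.

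Let $G^{(N)}$ have vertex set $V\times\{1,\dots,N\}$, with an edge from $(a,k)$ to $(i,k')$ exactly when $G$ has an edge from $a$ to $i$.

**Theorem 11.** *If $G$ is self-aware, $N\ge K$ and $T\ge K^3\ln N$, then*
$$R(G^{(N)},T)=\Theta\big(\sqrt{\lambda(G)\,T\ln N}\big).$$

When $G$ has only self-loops, this is the rate that Chen et al. (2023) found for equal disjoint cliques.

*Proof.* Summing a process over the copies of each vertex shows that $\lambda(G^{(N)})\le\lambda(G)$. The upper bound follows from Theorem 3 and Lemma 4.

For the lower bound, let $h=\ln N$. If $N$ is bounded then so is $\lambda$, and $R\ge c\sqrt T$ suffices. So assume that $N$ is large. By Lemma 4, the choice $\epsilon=c\sqrt{\lambda h/T}$ satisfies $\epsilon^2T\le c_1\lambda_\epsilon h$. If (7) fails, the classical lower bound $c\sqrt{T\ln N}$ for $N$ experts and $T\ge\ln N$ suffices (Cesa-Bianchi and Lugosi, 2006).

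Otherwise, repeat the general construction of Section 4 for $G$, giving all copies of a vertex independent losses with the same null mean. Fix choices that satisfy (a)–(c), where $I_t$ now denotes the vertex of $G$ whose copy is played. Alternative $k$, with law $\mathbb P_k$, lowers only the mean of $(i,k)$.

Let $B=\{\mathcal I_\tau\le h/24\}$, so that $\mathbb P_0(B)\ge1/2$. On $B$, the self-loop at $i$ and (7) give $S\le\sqrt{T\mathcal I_\tau}\le\epsilon T/16$. Hence, for every $k$, we again have $D\ge\epsilon T/20$ on $B$ and $D\ge-\epsilon T/200$ always.

Stop the history at $\tau$, or earlier if $\mathcal I_t$ exceeds $h/24$. The stopped history determines $B$. Let $L_k$ be its likelihood ratio under $\mathbb P_k$ relative to $\mathbb P_0$.

Distinct copies have independent losses, so $\mathbb E_0L_kL_{k'}=1$ for $k\ne k'$. Each observation of $(i,k)$ multiplies the conditional second moment of the ratio by at most $e^{6\Delta_t^2}$. Thus $\mathbb E_0L_k^2\le e^{h/4+3/8}\le2N^{1/4}$, and
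$$\mathbb E_0\Big|\frac1N\sum_kL_k-1\Big|\le\sqrt2\,N^{-3/8}\le\frac14.$$
Some $k$ therefore has $\mathbb P_k(B)\ge1/4$. Under that alternative, the expected regret is at least $\epsilon T/80-\epsilon T/200$. ∎

Two questions remain open here. One is to determine the expected regret of every directed graph up to a constant. The other is whether $\lambda$ can always be expressed, up to a constant, through orderings of induced subgraphs.

## A Graph-theoretic Proofs

We use the identity $\mathbb E\langle y_n,f_t\rangle=\mathbb E\langle y_t,f_t\rangle$, valid for adapted $f_t$, without further comment. The *terminal mass* of a random set $S$ is $\mathbb E\,y_n(S)$.

### A.1 Proof of Theorem 2

Here every vertex belongs to its own neighborhoods. We need two facts. The first is a standard weighted Turán bound:
$$y(\{i:y^-(i)\le\theta\})\le2\alpha\theta.\tag{11}$$
To see this, let $S$ be any subset of this set with positive weight. The $y$-weighted average of $y(N^{\rm out}(a)\cap S)$ over $a\in S$ equals that of $y(N^{\rm in}(a)\cap S)$, and so is at most $\theta$. Hence some $a\in S$ has total in- and out-neighbor weight at most $2\theta$ within $S$. Select $a$, delete its neighbors, and repeat. The selected vertices are independent, which proves (11).

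**Claim.** *In any process, the set of vertices $i$ with $y_t^-(i)\le\theta$ for some $t$ has terminal mass at most $\beta\theta$.*

Go through the steps in order. Whenever an uncovered vertex $a$ has $y_t^-(a)\le\theta$, select it and cover $N^{\rm in}(a)$. No selected vertex is an in-neighbor of an earlier one, so there are at most $\beta$ selections. By optional stopping, each selection covers terminal mass at most $\theta$. This proves the claim.

Now take a process as in the definition of $\lambda$, with mass $m$. Every survivor has $y_t^-(i)\le1$ at some step, so $m\le\beta$. Applying the claim with $\theta=\alpha/\beta$ also gives
$$m-\alpha\le\mathbb E\operatorname{avg}\sum_{i:\,y_t^-(i)>\theta}\frac{y_t(i)}{y_t^-(i)}\le\frac m2+4\alpha\lceil\log_2(2/\theta)\rceil.$$
Here the vertices with $y_t^->2$ contribute at most $m/2$, and by (11) each dyadic range of $y_t^-$ contributes at most $4\alpha$. This proves the upper bounds.

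For the lower bound, number an acyclic set as $1,\dots,k$, so that its edges go forward. If $k<4$, a single vertex suffices. Otherwise let $I$ be uniform on the set. At step $t\le k$, reveal whether $I<t$, and if so reveal its value. Let $p_t$ be the posterior. On the event $I=i\in[k/4,3k/4]$,
$$\operatorname{avg}\frac1{p_t^-(i)}\ge\frac1k\sum_{t\le i}\frac{k-t+1}{i-t+1}\ge\frac14\ln(1+k/4)=:x.$$
Hence $y_t(i)=x\,p_t(i)\,\mathbb I\{k/4\le i\le3k/4\}$ is admissible, and its mass is at least $x/4$. For several sets with no edges between them, repeat steps to obtain a common length and add independent processes. ∎

### A.2 Proof of Lemma 4

**Part 1.** By Cauchy–Schwarz, (P1) implies $\operatorname{avg}1/y_t^-(i)\ge1$. So $\lambda_\epsilon\le\lambda$.

Conversely, take an admissible process of mass $m\ge\lambda/2$, and let $\theta=\alpha/(4K)$. Let $U$ be the set of vertices with $y_t^-(i)>\theta$ at every step. By the claim, the process
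$$\tilde y_t(i)=\mathbb E[y_n(i)\mathbb I\{i\in U\}\mid\mathcal F_t]\le y_t(i)$$
has mass at least $m-\alpha/4\ge\lambda/4$.

Let $g_t(i)$ be the truncation of the sequence that equals $1/y_t^-(i)$ when $y_t^-(i)>\theta$, and zero otherwise. Then $(\tilde y,g)$ satisfies (P1), and $g\le4K$. By (11),
$$\sum_i\tilde y_t(i)g_t(i)^2\le\sum_{k\ge0}\frac{2\alpha\,2^{k+1}\theta}{(2^k\theta)^2}=\frac{8\alpha}\theta=32K.$$
So this is an $\epsilon$-packing process whenever $\epsilon\le1/(32K)$.

**Part 2.** If $y$ attains $\zeta$, the constant process $y/\epsilon$ with $g=1$ proves the lower bound.

Now take any $\epsilon$-packing process, of mass $m$. By optional stopping, the vertices with $y_t(i)\le16$ at some step have terminal mass at most $16K$. For a survivor, (P1) and Cauchy–Schwarz give
$$\operatorname{avg}\,g_t(i)\,\mathbb I\{y_t^-(i)>16\}\le1/4.\tag{12}$$
The set $H_t=\{i:y_t(i)>16\ge y_t^-(i)\}$ is independent and loopless, so its vertices are weakly observable. By (P2), $w_t(H_t)\le\zeta/\epsilon$. Therefore
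$$\tfrac34(m-16K)\le\mathbb E\operatorname{avg}\sum_{i\in H_t}y_t(i)g_t(i)\le\sqrt{m\zeta/\epsilon},$$
which gives $m\le C(K+\zeta/\epsilon)$.

**Part 3.** A feasible vector is a constant packing process with $g=1$. Conversely, take a packing process of mass $m$. Truncating $g$ preserves (P1) and (P2), so we may assume that $\operatorname{avg}g_t(i)\le1$ always. Set
$$f_t(i)=g_t(i)\,\mathbb I\{g_t(i)\ge1/4,\ y_t^-(i)\le16\},\qquad z(i)=\operatorname{avg}\,y_t(i)f_t(i).$$
By (12), every survivor has $\operatorname{avg}f_t(i)\ge1/2$, so $\mathbb E|z|\ge m/2$. By (P2), $z^+\le4/\epsilon$.

For all $s$ and $j$,
$$\mathbb E\Big[\frac1n\sum_{t\ge s}y_t(j)f_t(j)\,\Big|\,\mathcal F_s\Big]=\mathbb E\Big[y_n(j)\,\frac1n\sum_{t\ge s}f_t(j)\,\Big|\,\mathcal F_s\Big]\le y_s(j).$$
Expand $\langle z,z^-\rangle$ over pairs of steps. Since the graph is undirected, we can charge each pair to its earlier step, obtaining
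$$\mathbb E\langle z,z^-\rangle\le2\,\mathbb E\operatorname{avg}\sum_iy_t(i)f_t(i)y_t^-(i)\le32\,\mathbb E|z|.$$
Some outcome therefore has $|z|-\langle z,z^-\rangle/64\ge m/4$. For that outcome, delete the vertices with $z^->64$ and divide the remaining weights by $64$. The resulting vector is feasible and has weight at least $m/256$. ∎
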